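# Global Optimality Bounds for Block Coordinate Descent under Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Block coordinate descent on the Stiefel manifold $\mathrm{St}(n,r)$ seeks block-$k$ stationary points, at which no feasible change of $k$ rows helps. We bound how far such points can be from the *global* minimum of $f+h$, where $h$ is a separable concave sparsity penalty.

For fixed $r\ge4$ and convex quadratic $f$ with a Hessian of bounded rank, the worst-case gap is $\Theta(\lambda n/k)$ for $h=\lambda\|\cdot\|_0$ and $\Theta(\lambda\sqrt{n/k})$ for $h=\lambda\|\cdot\|_1$. This holds for $k$ between a constant and a constant fraction of $n$. For normalized $\ell_0$-penalized least squares with an arbitrary design, $\lambda\le1/r$ and $k\ge36r^3$, the gap is at most $18\sqrt{r^3/k}$, independently of $n$. These statements concern exact block stationarity. A proximal term or a nonconvex $f$ adds an explicit error term.

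We then show that the lower bounds can be bypassed by replacing the penalty on $r$ fixed rows with a log-determinant barrier. The resulting feasible method changes $r+1$ rows per step. For normalized $\ell_0$-penalized least squares with $n\ge r^2$, it reaches a global gap of $\mathcal O(r\sqrt\lambda+r^2\lambda+r^2/n)$ with constant probability in $\mathcal O(n/(r\lambda))$ steps.

## 1 Introduction

We study the problem
$$F^\star\triangleq\min_{X\in\mathrm{St}(n,r)}F(X),\qquad F\triangleq f+h,\qquad \mathrm{St}(n,r)\triangleq\{X\in\mathbb R^{n\times r}:X^\top X=I_r\},\tag{1}$$
with $n>r$, under two assumptions.

**(Asm-i)** The function $f$ is differentiable. A symmetric matrix $\mathbf H\in\mathbb R^{nr\times nr}$, with eigenvalues $\mu_1\ge\dots\ge\mu_{nr}$, defines the model
$$M_X(Z)\triangleq f(X)+\langle\nabla f(X),Z-X\rangle+\tfrac12\|Z-X\|_{\mathbf H}^2+h(Z),$$
where $\|D\|^2_{\mathbf H}=\mathrm{vec}(D)^\top\mathbf H\,\mathrm{vec}(D)$. When $f$ is quadratic, $\mathbf H$ is its Hessian unless stated otherwise, so that $M_X=F$.

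**(Asm-ii)** The penalty is $h(X)=\sum_{i,a}\rho(|X_{ia}|)$, where $\rho$ is concave and nondecreasing on $[0,\infty)$ and $\rho(0)=0$. A jump at zero is allowed. This covers the $\ell_0$, $\ell_1$, capped-$\ell_1$, SCAD and MCP penalties.

Yuan (2023) introduced OBCD, which minimizes a proximal version of $M_X$ over orthogonal transformations of $k$ rows. Its fixed points, the block-$k$ stationary points, form a hierarchy indexed by $k$. The purpose of the hierarchy is to exclude poor local minima. However, that paper compares its levels only by set inclusion, which says nothing about objective values. We ask how close to $F^\star$ a block-$k$ stationary point must be, and whether small blocks can be made to do better.

### 1.1 Motivating Applications

▶ **Sparse Orthogonal Regression.** Here $f(X)=\frac12\|AX-B\|_F^2$. We call an instance *normalized* if $\|A\|_F\le1$ and $\|B\|_F\le1$. No incoherence or restricted isometry condition is imposed.

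▶ **The Joint Proximal Operator.** On the manifold, $\frac12\|X-G\|_F^2$ equals $-\langle G,X\rangle$ plus a constant. Problem (1) with linear $f$ is therefore the proximal operator of the penalty and the constraint taken together.

▶ **Sparse PCA.** Here $f(X)=-\frac12\langle X,CX\rangle$. This loss is nonconvex, and our bound yields a recovery guarantee for points that are correlated with the signal.

### 1.2 Related Work

▶ **Nonsmooth Optimization under Orthogonality Constraints.** Proximal gradient methods (Chen et al., 2020), submanifold subgradient methods (Cheung et al., 2024), landing methods (Cui et al., 2026) and Newton-type methods (Chen & Huang, 2026) guarantee stationarity or local convergence. Del Pia & Zhou (2026) give hardness results and an approximation scheme for a version of sparse PCA with overlapping supports. Their algorithm, like our exchange lemma, restores orthogonality on a few rows without loss in a linear objective.

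▶ **Coordinate-Wise Optimality.** Hierarchies of optimality conditions for sparse problems appear in Beck & Eldar (2013), Beck & Vaisbourd (2015) and Yuan et al. (2019). Li & Xie (2020) prove approximation ratios for swap-based local search in one-component sparse PCA. Chen et al. (2017) bound the gap of blockwise local minimizers of perturbed strongly convex functions. Yuan et al. (2024, Theorem 5.5) state a growth inequality at coordinate-wise stationary points under a coupling constraint. It uses the largest curvature of $f$ and does not cover $\ell_0$.

▶ **Shapley–Folkman Bounds.** Separable problems with few coupling constraints have small duality gaps (Starr, 1969; Aubin & Ekeland, 1976). This leads to algorithms that solve a relaxation and round it (Udell & Boyd, 2014; Askari et al., 2021; Dubois-Taine & d'Aspremont, 2024). Those algorithms construct one good point, whereas we must control every block stationary point.

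▶ **Techniques We Borrow.** Averaging over test moves is standard in local search (Arya et al., 2004). We draw our moves by balanced sampling (Deville & Tillé, 2004). We make them feasible using the convex hull of the Stiefel manifold (see Journée et al., 2010) and an extreme-point argument in the style of Pataki (1998). Our algorithm is a non-oblivious local search in the sense of Khanna et al. (1998), built on the log-determinant barrier (Nesterov & Nemirovskii, 1994).

▶ **Summary.** To our knowledge, no earlier work gives a rate in $k$ for the global gap of block-$k$ stationary points of Problem (1).

### 1.3 Contributions and Notations

***(i) Upper bounds.*** Theorem 3.4 compares a block-$k$ stationary point with every feasible point, for $k>r(r+1)/2+1$. Corollaries 3.5–3.7 apply it to quadratic losses, least squares and spiked PCA.

***(ii) Lower bounds.*** For fixed $r\ge4$, Theorem 3.8 matches the upper bounds in $n$ and $k$ for linear $f$ with the $\ell_0$ and $\ell_1$ penalties. It also shows that no comparable guarantee exists under nonnegativity constraints.

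***(iii) An algorithm.*** Barrier-OBCD changes $r+1$ rows per step and has a global guarantee for smooth convex $f$ (Theorem 4.2). On our $\ell_0$ and $\ell_1$ lower-bound instances, it beats the worst block-$k$ stationary point by an unbounded factor as $n\to\infty$, for every fixed $k$.

Rows of $X,Y,Z,P,G$ are written as column vectors $x_i,y_i,z_i,p_i,g_i$, and $X_{\mathtt B}$ is the submatrix with rows in $\mathtt B$. We apply $h$ to rows and submatrices entrywise. The Euclidean, spectral and nuclear norms are $|\cdot|$, $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_*$. A *$k$-move* of $X$ is a point of $\mathrm{St}(n,r)$ that differs from $X$ in at most $k$ rows.

We set $\bar h\triangleq\max_{|z|\le1}h(z)$. This equals $\lambda r$ for $\lambda\|\cdot\|_0$ and $\lambda\sqrt r$ for $\lambda\|\cdot\|_1$.

## 2 The Proposed Barrier-OBCD Algorithm

A change in one row must be compensated by other rows, and the compensation creates new nonzeros. OBCD pays for these in every move. We pay once, by exempting the *pivot rows* $\mathtt R\triangleq\{1,\dots,r\}$ from the penalty. A barrier keeps these rows nonsingular, so that they can always compensate a small change.

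▶ **The Modified Objective.** For $\eta>0$, let
$$F_\eta(X)\triangleq f(X)+\sum_{i>r}h(x_i)-\eta\log\det(X_{\mathtt R}^\top X_{\mathtt R}).$$
The algorithm needs one more assumption.

**(Asm-iii)** There are constants $L_0,L_{r+1},\dots,L_n\ge0$ such that, whenever $X,Z\in\mathrm{St}(n,r)$ agree outside $\mathtt R\cup\{i\}$,
$$f(Z)\le f(X)+\langle\nabla f(X),Z-X\rangle+\tfrac{L_0}2\|Z-X\|_F^2+\tfrac{L_i}2|z_i-x_i|^2 .$$

Put $P\triangleq\nabla f(X)-L_0X$. For $Z\in\mathrm{St}(n,r)$ we have
$$\langle P,Z-X\rangle=\langle\nabla f(X),Z-X\rangle+\tfrac{L_0}2\|Z-X\|_F^2.\tag{2}$$

▶ **The Main Algorithm.**

> **Algorithm 1: Barrier-OBCD.** Set $X^0=[I_r;0]$. For $t=0,\dots,T-1$, with $X=X^t$:
>
> **(S1)** Draw $i$ uniformly from $\{r+1,\dots,n\}$.
>
> **(S2)** Among all $Z\in\mathrm{St}(n,r)$ that agree with $X$ outside $\mathtt R\cup\{i\}$, let $X^{t+1}$ minimize
> $$m_i(Z)\triangleq\langle P,Z\rangle+\tfrac{L_i}2|z_i-x_i|^2+h(z_i)-\eta\log\det(Z_{\mathtt R}^\top Z_{\mathtt R}).$$
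>
> **Output** a uniformly random iterate among $X^0,\dots,X^{T-1}$.

The minimum exists by compactness and lower semicontinuity. Each step uses $r+1$ rows of the gradient.

▶ **Solving the Subproblem.**

**Lemma 2.1.** (Proof in Appendix A) *Let $S(z)=X_{\mathtt R}^\top X_{\mathtt R}+x_ix_i^\top-zz^\top$. Step (S2) reduces to one $r\times r$ singular value decomposition and the problem*
$$\min_{z:\,S(z)\succ0}\ h(z)+\Big[p_i^\top z+\tfrac{L_i}2|z-x_i|^2-\operatorname{tr}\big((P_{\mathtt R}S(z)P_{\mathtt R}^\top)^{1/2}\big)-\eta\log\det S(z)\Big].$$
*The bracket is convex in $z$.*

A step is thus one convex program in $r$ variables for $\ell_1$, or $2^r$ such programs (one per support) for $\ell_0$. We assume that these are solved exactly.

## 3 Optimality Analysis

This section concerns the original objective $F$ and the original block stationarity condition.

▶ **Block Stationary Points.**

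**Definition 3.1.** A point $X\in\mathrm{St}(n,r)$ is *$(k,\delta)$-stationary* if $M_X(Z)\ge F(X)-\delta$ for every $k$-move $Z$ of $X$.

With its exact choice of quadratic form, OBCD minimizes $M_X(Z)+\frac\alpha2\|V-I_k\|_F^2$ over orthogonal $V$. Here $Z_{\mathtt B}=VX_{\mathtt B}$, $|\mathtt B|=k$, and the other rows are fixed. Yuan (2023) calls $X$ a *BS$_k$-point* if $V=I_k$ is optimal for every $\mathtt B$.

**Lemma 3.2.** (Proof in Appendix B.1) *With this choice, every BS$_k$-point is $(k,2\alpha r)$-stationary. Conversely, a $(k,0)$-stationary point is a BS$_k$-point for every $\alpha>0$, and OBCD never leaves it.*

▶ **An Exchange Lemma.** The segment between two feasible points leaves the manifold. Its initial part can nevertheless be simulated by random $k$-moves, at a small extra cost in the penalty. For an integer $j\ge0$, put
$$d\triangleq\tfrac{r(r+1)}2+1+j .$$

**Lemma 3.3.** (Proof in Appendix B.2) *Let $d<k\le n$ and $N\ge k$. Let $X,Y\in\mathrm{St}(n,r)$ differ in at most $N$ rows, and put $D=Y-X$ and $t=(k-d)/N$. For every $j$-dimensional subspace $\mathcal U\subset\mathbb R^{n\times r}$, there is a random $k$-move $Z$ of $X$ such that:*

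**(a)** *$\mathbb EZ=X+tD$, and $Z-\mathbb EZ$ is always orthogonal to $\mathcal U$.*

**(b)** *$\mathbb E\,h(Z)\le(1-t)h(X)+t\,h(Y)+dr\,\rho\big(\sqrt{2t/(dr)}\,\|D\|_F\big)$.*

▶ **From Block Optimality to Global Optimality.**

**Theorem 3.4.** (Proof in Appendix B.3) *In the setting of Lemma 3.3, let $X$ be $(k,\delta)$-stationary and put $q=drN/(k-d)$. Then*
$$F(X)\le f(X)+\langle\nabla f(X),D\rangle+h(Y)+\tfrac t2\|D\|_{\mathbf H}^2+\tfrac{1-t}2\mu_{j+1}\|D\|_F^2+q\,\rho\big(\sqrt{2/q}\,\|D\|_F\big)+\tfrac\delta t .$$

The $j$ largest eigenvalues of $\mathbf H$ enter only through the term weighted by $t$. For quadratic $f$ they drop out entirely.

**Corollary 3.5.** (Proof in Appendix B.4) *Let $f$ be quadratic, let $d<k\le n$, and let $X$ be $(k,\delta)$-stationary. Then*
$$F(X)-F^\star\le2r(\mu_{j+1}-\mu_{nr})+\frac{n\delta}{k-d}+\begin{cases}\dfrac{dr}{k-d}\,\lambda n,&h=\lambda\|\cdot\|_0,\\[2mm] \lambda r\sqrt{\dfrac{8dn}{k-d}},&h=\lambda\|\cdot\|_1.\end{cases}$$
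*The first term is zero if $f$ is convex and its Hessian has rank at most $j$. For $\ell_0$ with $\delta=0$, the factor $\lambda n$ can be replaced by $h(X)+h(X^\star)$, where $X^\star$ is any global minimizer.*

Local minimality gives no such bound. Take $r=1$, $f(x)=-\mathbf 1^\top x/\sqrt n$ and $h=\frac1{2n}\|\cdot\|_0$. The first coordinate vector is a local minimizer with gap at least $\frac12-n^{-1/2}$. Every $(k,0)$-stationary point has gap at most $1/(k-2)$.

Letting $j$ grow with $k$ removes the rank assumption.

**Corollary 3.6.** (Proof in Appendix B.4) *Consider normalized least squares with $h=\lambda\|\cdot\|_0$ and $\lambda\le1/r$. If $36r^3\le k\le n$, every $(k,0)$-stationary point satisfies*
$$F(X)-F^\star\le18\sqrt{r^3/k}.$$

For sparse PCA, Theorem 3.4 turns weak correlation with the signal into accurate recovery.

**Corollary 3.7.** (Proof in Appendix B.5) *Let $f(X)=-\frac12\langle X,CX\rangle$ with $C=\theta UU^\top+E$ and $\theta>0$. Suppose that $U\in\mathrm{St}(n,r)$ has $s$ nonzero rows, and that $E$ is symmetric with $\|E_{\mathtt{TT}}\|_{\rm sp}\le\nu\sqrt{|\mathtt T|}$ for every principal submatrix, where $\nu>0$. Fix $c\in(0,1]$ and $j=0$. Assume*
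$$(4r+1)d\le k\le n,\qquad \nu\sqrt k\le\theta c/4,\qquad h=\lambda\|\cdot\|_0,\quad\lambda=4r\nu^2/(\theta c).$$
*Then every $(k,0)$-stationary point with $\sigma_{\min}(U^\top X)\ge c$ has at most $4(r+1)s$ nonzero rows and satisfies*
$$\min_{Q\in\mathrm{St}(r,r)}\|X-UQ\|_F^2\le\frac{16r(r+1)\,\nu^2s}{\theta^2c^2}.$$

For Gaussian noise with entries of variance $\mathcal O(\sigma^2)$, one can take $\nu^2=\mathcal O(\sigma^2\log n)$ with high probability. For fixed $r$ and $c$, this gives the familiar sparse rate $\sigma^2s\log n/\theta^2$.

▶ **Limits of the Hierarchy.**

**Theorem 3.8.** (Proof in Appendix B.6) *Let $k\ge2$, $n\ge400k+4r$ and $\lambda>0$. In each case below, there are a linear $f$ and a $(k,0)$-stationary point $X$ with the stated properties.*

**(a)** *For $h=\lambda\|\cdot\|_0$ and $r\ge4$: $\ F(X)-F^\star\ge\frac{\lambda n}{11k}$, and $\|\nabla f\|_*=\mathcal O(\lambda n)$.*

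**(b)** *For $h=\lambda\|\cdot\|_1$ and $r\ge3$: $\ F(X)-F^\star\ge\frac\lambda{22}\sqrt{n/k}$.*

**(c)** *For $r=2$ and $h$ the indicator of $\{X\ge0\}$, which is outside (Asm-ii): $\ F^\star=-1$ and $F(X)=-\sqrt{(k-1)/(n-1)}$.*

**Remark 3.9.** Fix $r\ge4$ and $j$, and let $2d\le k\le(n-4r)/400$. Consider all convex quadratics with Hessian of rank at most $j$. Corollary 3.5 and Theorem 3.8 show that the worst gap of a $(k,0)$-stationary point is $\Theta(\lambda n/k)$ for $\ell_0$ and $\Theta(\lambda\sqrt{n/k})$ for $\ell_1$.

## 4 Convergence Analysis

We return to Algorithm 1, under (Asm-ii) and (Asm-iii). Choose $\Gamma>0$ with
$$\Gamma\ge\sum_{i>r}L_i\qquad\text{and}\qquad\Gamma\ge\|\nabla f(X)-L_0X\|_*\ \text{ for all }X\in\mathrm{St}(n,r).$$
Choose a tolerance $\beta>0$. If $h$ is not convex, require $\beta\ge\bar h$. Set
$$\eta=\max\big\{104\beta,\ 15\sqrt{\beta\Gamma/r}\big\},\qquad\mathcal E\triangleq r\bar h+50\sqrt{r\beta\Gamma}+600r\beta .$$

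Let $\Delta_i(X)\ge0$ be the decrease of $m_i$ achieved by (S2), and let $\Delta(X)=\sum_{i>r}\Delta_i(X)$. The next lemma shows that these $n-r$ small subproblems certify a bound against all feasible points.

**Lemma 4.1.** (Proof in Appendix C.1) *If $X\in\mathrm{St}(n,r)$, $X_{\mathtt R}$ is nonsingular and $\Delta(X)\le\beta$, then for every $Y\in\mathrm{St}(n,r)$,*
$$F(X)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac{L_0}2\|Y-X\|_F^2+h(Y)+\mathcal E.\tag{3}$$

**Theorem 4.2.** (Proof in Appendix C.2) *Let $f_{\min}=\min_{\mathrm{St}(n,r)}f$, $\xi\in(0,1)$ and $T\ge n\,(f(X^0)-f_{\min})/(\xi\beta)$. With probability at least $1-\xi$, the output $X$ of Algorithm 1 satisfies (3) for all feasible $Y$. If $f$ is convex, then on this event*
$$F(X)-F^\star\le2rL_0+\mathcal E.$$

The term $2rL_0$ is small when the pivots are rows in which $f$ has little curvature.

**Corollary 4.3.** (Proof in Appendix C.2) *Consider normalized least squares with $h=\lambda\|\cdot\|_0$ and $n\ge r^2$. Order the columns of $A$ so that the first $r$ have the smallest norms. With the parameters given in the proof and $T\ge2n/(\xi r\lambda)$, the output satisfies, with probability at least $1-\xi$,*
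$$F(X)-F^\star\le100\,r\sqrt\lambda+601\,r^2\lambda+4r^2/n .$$

**Remark 4.4.** For linear $f$, all the constants $L_0,L_i$ can be zero. Fix $r$. On the instances of Theorem 3.8(a), the choice $\beta=\lambda r$ gives gap $\mathcal O(\lambda\sqrt n)$, while OBCD can be stuck at $\Omega(\lambda n/k)$. On those of Theorem 3.8(b), the choices $\Gamma\ge\lambda$ and $\beta=\lambda^2/\Gamma$ give gap $\mathcal O(\lambda)$, against $\Omega(\lambda\sqrt{n/k})$.

## 5 Conclusions

Block-$k$ stationarity controls the global optimality gap under concave sparsity penalties. For fixed $r\ge4$ and convex quadratic losses of bounded rank, the gap decays as $1/k$ for $\ell_0$ and as $1/\sqrt k$ for $\ell_1$, and both rates are sharp. A barrier on $r$ pivot rows bypasses these rates with blocks of only $r+1$ rows.

The results have limits. Theorem 3.4 needs $k>r(r+1)/2+1$, and we do not know its sharp dependence on $r$. For nonconvex $f$, our bounds retain a curvature term. The constants are not optimized, and we report no experiments.

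## References

- V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 2004.
- A. Askari, A. d'Aspremont, L. El Ghaoui. Approximation bounds for sparse programs. arXiv:2102.06742, 2021.
- J.-P. Aubin, I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.*, 1976.
- A. Beck, Y. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.*, 2013.
- A. Beck, Y. Vaisbourd. The sparse principal component analysis problem: optimality conditions and algorithms. arXiv:1507.08029, 2015.
- S. Chen, W. Huang. From manifold identification to Newton acceleration on intersections: sparse Stiefel optimization. arXiv:2607.12877, 2026.
- S. Chen, S. Ma, A. M.-C. So, T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM J. Optim.*, 2020.
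- Y. Chen, Y. Sun, W. Yin. Run-and-inspect method for nonconvex optimization and global optimality bounds for R-local minimizers. arXiv:1711.08172, 2017.
- A. Y.-M. Cheung, J. Wang, M.-C. Yue, A. M.-C. So. Randomized submanifold subgradient method for optimization over Stiefel manifolds. arXiv:2409.01770, 2024.
- Z. Cui, T. Hu, B. Gao, R. Gu. Retraction-free nonsmooth optimization on the Stiefel manifold: subgradient and proximal landing methods. arXiv:2610.30617, 2026.
- A. Del Pia, D. Zhou. Sparse PCA with overlapping supports: NP-hardness and an FPTAS. arXiv:2611.15810, 2026.
- J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
- B. Dubois-Taine, A. d'Aspremont. Frank-Wolfe meets Shapley-Folkman: a systematic approach for solving nonconvex separable problems with linear constraints. arXiv:2406.18282, 2024.
- M. Journée, Y. Nesterov, P. Richtárik, R. Sepulchre. Generalized power method for sparse principal component analysis. *JMLR*, 2010.
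- S. Khanna, R. Motwani, M. Sudan, U. Vazirani. On syntactic versus computational views of approximability. *SIAM J. Comput.*, 1998.
- Y. Li, W. Xie. Exact and approximation algorithms for sparse PCA. arXiv:2008.12438, 2020.
- Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.
- G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.
- R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.
- M. Udell, S. Boyd. Bounding duality gap for separable problems with linear constraints. arXiv:1410.4158, 2014.
- G. Yuan. A block coordinate descent method for nonsmooth composite optimization under orthogonality constraints. arXiv:2304.03641, 2023.
- G. Yuan, L. Shen, W.-S. Zheng. A block decomposition algorithm for sparse optimization. arXiv:1905.11031, 2019.
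- Z. Yuan, G. Yuan, L. Sun. Block coordinate descent methods for structured nonconvex optimization with nonseparable constraints: optimality conditions and global convergence. arXiv:2412.05918, 2024.

# Appendix

Appendices A, B and C contain the proofs for Sections 2, 3 and 4.

## A Proof for Section 2

Fix $z_i=z$. The objective is finite only if $S(z)\succ0$. The feasible pivot blocks are then $Z_{\mathtt R}=VS(z)^{1/2}$ with $V$ orthogonal. Minimizing over $V$ is a Procrustes problem, with value
$$-\|P_{\mathtt R}S(z)^{1/2}\|_*=-\operatorname{tr}\big((P_{\mathtt R}S(z)P_{\mathtt R}^\top)^{1/2}\big).$$
The map $z\mapsto S(z)$ is concave in the semidefinite order. The functions $S\mapsto\operatorname{tr}((P_{\mathtt R}SP_{\mathtt R}^\top)^{1/2})$ and $\log\det S$ are concave and nondecreasing in that order. Hence the bracket is convex. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

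Let $Z$ be a $k$-move on a block $\mathtt B$. The columns $u_a$ of $X_{\mathtt B}$ and $v_a$ of $Z_{\mathtt B}$ have the same Gram matrix.

Suppose that $u_b=v_b$ for $b<a$ and that $u_a\ne v_a$. The reflection along $u_a-v_a$ maps $u_a$ to $v_a$. It fixes the earlier columns, because $\langle u_a-v_a,v_b\rangle=\langle u_a,u_b\rangle-\langle v_a,v_b\rangle=0$.

By induction, $Z_{\mathtt B}=VX_{\mathtt B}$ for a product $V$ of at most $r$ reflections. Then $V-I_k$ has rank at most $r$ and spectral norm at most $2$, so $\frac\alpha2\|V-I_k\|_F^2\le2\alpha r$. This proves the first claim. At a $(k,0)$-stationary point, the proximal term makes $I_k$ the unique minimizer, which proves the second. ∎

### B.2 Proof of Lemma 3.3

**Step 1: balanced weights.** Let $\mathtt I$ be the set of rows in which $X$ and $Y$ differ. Consider the polytope of vectors $w\in[0,1]^n$, supported on $\mathtt I$, that satisfy
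$$\sum_iw_i(y_iy_i^\top-x_ix_i^\top)=0,\qquad\sum_iw_i=t|\mathtt I|,\qquad \mathrm{Diag}(w)D-tD\perp\mathcal U .$$
It contains $t\mathbf 1_{\mathtt I}$, because $Y^\top Y=X^\top X$. Let $w$ be a random vertex with mean $t\mathbf 1_{\mathtt I}$.

There are $d$ linear equations, so $w$ has at most $d$ fractional coordinates. At most $t|\mathtt I|\le k-d$ of its coordinates equal one. Choose a set $\mathtt T$ of exactly $d$ rows that contains the fractional coordinates.

Put $\bar Z=X+\mathrm{Diag}(w)D$. Its rows satisfy
$$\bar z_i\bar z_i^\top=(1-w_i)x_ix_i^\top+w_iy_iy_i^\top-w_i(1-w_i)(y_i-x_i)(y_i-x_i)^\top .$$
Summing over $i$ gives $\bar Z^\top\bar Z=I-S_w$, where
$$S_w=\sum_iw_i(1-w_i)(y_i-x_i)(y_i-x_i)^\top\succeq0,\qquad \mathbb E\operatorname{tr}S_w\le t\|D\|_F^2 .$$

**Step 2: returning to the manifold.** Given $w$, the point $\bar Z$ lies in the compact convex set
$$\mathcal C=\{Z:\ Z=\bar Z\text{ outside }\mathtt T,\ \ Z^\top Z\preceq I,\ \ Z-\bar Z\perp\mathcal U\}.$$

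Every extreme point of $\mathcal C$ lies in $\mathrm{St}(n,r)$. To see this, let $Z\in\mathcal C$, and suppose that $I-Z^\top Z$ has a unit eigenvector $v$ with a positive eigenvalue. Since $d>r+j$, some nonzero $u\in\mathbb R^n$ supported on $\mathtt T$ satisfies $Z^\top u=0$ and $uv^\top\perp\mathcal U$. The matrices $Z\pm uv^\top$ have Gram matrix $Z^\top Z+|u|^2vv^\top$. Both lie in $\mathcal C$ when $u$ is small, so $Z$ is not extreme.

Let $Z$ be a random extreme point of $\mathcal C$, with finite support and conditional mean $\bar Z$. It differs from $X$ only on $\mathtt T$ and on the rows with $w_i=1$, so it is a $k$-move. Part (a) holds by construction. Moreover,
$$\mathbb E\big[\|Z-\bar Z\|_F^2\,\big|\,w\big]=r-\|\bar Z\|_F^2=\operatorname{tr}S_w .$$

**Step 3: the penalty.** Given $w$, draw a matrix $W$ independently of $Z$. Its $i$th row is $y_i$ with probability $w_i$, and $x_i$ otherwise. Then
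$$\mathbb E\,h(W)=(1-t)h(X)+t\,h(Y),\qquad\mathbb E[W\mid w]=\bar Z,\qquad\mathbb E\big[\|W-\bar Z\|_F^2\,\big|\,w\big]=\operatorname{tr}S_w .$$
Hence $\mathbb E\|Z-W\|_F^2=2\,\mathbb E\operatorname{tr}S_w\le2t\|D\|_F^2$.

The matrix $Z-W$ is supported on the $dr$ entries of the rows in $\mathtt T$. The function $u\mapsto\rho(\sqrt u)$ is concave and nondecreasing. Jensen's inequality, applied over these entries and over the randomness, gives
$$\mathbb E\,h(Z-W)\le dr\,\rho\big(\sqrt{2t/(dr)}\,\|D\|_F\big).$$
Finally, $\rho$ is subadditive and nondecreasing, so $h(Z)\le h(W)+h(Z-W)$. This proves (b). ∎

### B.3 Proof of Theorem 3.4

Apply Lemma 3.3 with $\mathcal U$ spanned by $j$ leading eigenvectors of $\mathbf H$. Since $X$, $Y$ and $Z$ all have squared norm $r$,
$$\mathbb E\|Z-\mathbb EZ\|_F^2=r-\|X+tD\|_F^2=t(1-t)\|D\|_F^2 .$$
By part (a),
$$\mathbb E\|Z-X\|_{\mathbf H}^2=t^2\|D\|_{\mathbf H}^2+\mathbb E\|Z-\mathbb EZ\|_{\mathbf H}^2\le t^2\|D\|_{\mathbf H}^2+\mu_{j+1}t(1-t)\|D\|_F^2 .$$
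Stationarity gives $-\delta\le\mathbb EM_X(Z)-F(X)$. With part (b) and $dr=tq$, this becomes
$$-\delta\le t\Big[\langle\nabla f(X),D\rangle+\tfrac t2\|D\|_{\mathbf H}^2+\tfrac{1-t}2\mu_{j+1}\|D\|_F^2+h(Y)-h(X)+q\,\rho\big(\sqrt{2/q}\,\|D\|_F\big)\Big].$$
Divide by $t$ and add $F(X)$ to both sides. ∎

### B.4 Proofs of Corollaries 3.5 and 3.6

**Corollary 3.5.** Take $Y=X^\star$. For quadratic $f$ we have $f(X)+\langle\nabla f(X),D\rangle=f(Y)-\frac12\|D\|_{\mathbf H}^2$. Since $\|D\|_F^2\le4r$, the curvature terms in Theorem 3.4 combine to
$$\tfrac{1-t}2\big(\mu_{j+1}\|D\|_F^2-\|D\|_{\mathbf H}^2\big)\le2r(\mu_{j+1}-\mu_{nr}).$$
The penalty term is at most $\lambda q$ for $\ell_0$ and at most $\lambda\sqrt{8qr}$ for $\ell_1$. Taking $N=n$ gives the displayed bound.

For the last claim, let $N$ be the exact number of rows in which $X$ and $X^\star$ differ. Then $\lambda N\le h(X)+h(X^\star)$. If $N\ge k$, use this $N$ above. If $N<k$, then $X^\star$ is a $k$-move and the gap is zero. ∎

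**Corollary 3.6.** Here $\mathbf H=I_r\otimes A^\top A$ is positive semidefinite with trace at most $r$, so $\mu_{j+1}\le r/(j+1)$. On the manifold $0\le f\le2$, so $F^\star\le2+\lambda r\le3$. Writing $g=F(X)-F^\star$, we get $h(X)+h(X^\star)\le6+g$.

Put $\varepsilon=\sqrt{r^3/k}\le\frac16$ and $j=\lfloor\sqrt{rk}\rfloor$. Then $d\le2r^2+\sqrt{rk}\le\frac43\sqrt{rk}\le\frac29k$, so $\frac{dr}{k-d}\le\frac{12}7\varepsilon\le\frac27$. Corollary 3.5 gives
$$g\le2\varepsilon+\tfrac{72}7\varepsilon+\tfrac27g,$$
and hence $g\le18\varepsilon$. ∎

### B.5 Proof of Corollary 3.7

If $D$ has at most $k$ nonzero rows, then $-\langle D,CD\rangle\le\nu\sqrt k\|D\|_F^2$. So $X$ is also $(k,0)$-stationary for the model with $\mathbf H=\nu\sqrt k\,I$.

Let $Q$ be the polar factor of $U^\top X$, and put $Y=UQ$ and $D=Y-X$. Let $\mathtt T$ be the union of the row supports of $X$ and $U$. Then
$$\langle CX,D\rangle+h(X)\le h(Y)+\tfrac12\nu\sqrt k\|D\|_F^2+\tfrac14\lambda|\mathtt T|.\tag{4}$$
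For $|\mathtt T|\ge k$, this is Theorem 3.4 with $N=|\mathtt T|$, since $dr/(k-d)\le\frac14$. Otherwise it holds because $Y$ is a $k$-move.

Let $c_1,\dots,c_r\in[c,1]$ be the singular values of $U^\top X$. Then $\|D\|_F^2=2\sum_a(1-c_a)$, and
$$\langle UU^\top X,D\rangle=\sum_ac_a(1-c_a)\ge\tfrac c2\|D\|_F^2,$$
$$|\langle EX,D\rangle|\le\nu\sqrt{r|\mathtt T|}\,\|D\|_F\le\tfrac12\lambda|\mathtt T|+\tfrac{r\nu^2}{2\lambda}\|D\|_F^2 .$$
Also $h(X)\ge\lambda(|\mathtt T|-s)$ and $h(Y)\le\lambda rs$. Substitute these into (4), using $\nu\sqrt k\le\theta c/4$ and $r\nu^2/\lambda=\theta c/4$. The result is
$$\tfrac14\theta c\|D\|_F^2+\tfrac14\lambda|\mathtt T|\le\lambda(r+1)s,$$
which gives both claims. ∎

### B.6 Proof of Theorem 3.8

We make three reductions for parts (a) and (b).

- Scaling $F$ lets us choose the value of $\lambda$.
- We work with $\Phi(X)=-\langle G,X\rangle+h(X)$ on $\{X^\top X=\sigma I\}$ and rescale $X$ at the end.
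- It suffices to treat $r=4$ in (a) and $r=3$ in (b). Each construction leaves enough *idle* rows, meaning rows with $g_i=x_i=0$, to add the remaining columns. In both $X$ and $Y$, let these columns be coordinate vectors on unused idle rows, and extend $G$ by zeros. Coordinate vectors minimize both penalties among unit vectors, and a $k$-move restricts to a $k$-move of the original columns. So stationarity and the gap are preserved.

**Part (a).** Set
$$p=\Big\lfloor\frac{n-r}{26k}\Big\rfloor,\qquad\lambda=\frac{3k}{4(3k+1)}\ge\frac3{16},\qquad\sigma=\tfrac92kp,\qquad\Lambda=\tfrac43I_4-\tfrac13\mathbf 1\mathbf 1^\top\succeq0 .$$
Define $G$, $X$ and $Y$ by the following table. All other rows are zero.

| Type | Number of rows | $g_i$ | $x_i$ | $y_i$ |
|---|---|---|---|---|
| pair | $kp$ for each ordered pair $a\ne b$ | $e_a-e_b$ | $e_a$ | $\frac34(e_a-e_b)$ |
| single | $(3k+1)p$ for each $a$ | $\sqrt{2\lambda}\,\Lambda e_a$ | $\sqrt{2\lambda}\,e_a$ | $0$ |
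| idle | one | $0$ | $0$ | $\frac12\sqrt\sigma\,\mathbf 1$ |

Direct computation gives
$$X^\top X=Y^\top Y=\sigma I,\qquad\langle G,X\rangle=\langle G,Y\rangle=18kp,\qquad\|X\|_0-\|Y\|_0=4(p-1).$$
Since $p-1\ge(\frac3{104}-\frac1{200})\frac nk$, we obtain $\Phi(X)-\Phi(Y)\ge\lambda n/(11k)$.

To prove stationarity, let $\psi_i(z)=-g_i^\top z+\frac12z^\top\Lambda z$ and
$$\epsilon_i(z)=\psi_i(z)-\psi_i(x_i)+\lambda(\|z\|_0-\|x_i\|_0).$$
If $Z^\top Z=X^\top X$, then $\Phi(Z)-\Phi(X)=\sum_i\epsilon_i(z_i)$.

For an idle row, $\epsilon_i(z)\ge\lambda\|z\|_0$. For a single row, $x_i$ minimizes $\psi_i$ with value $-\lambda$. Hence $\epsilon_i(0)=0$ and $\epsilon_i(z)\ge\lambda(\|z\|_0-1)$.

For a pair row, $\psi_i(x_i)=-\frac12$ and $\min\psi_i=-\frac34$. The cases are as follows.

| Support of $z$ | $\psi_i(z)\ge$ | $\epsilon_i(z)\ge$ |
|---|---|---|
| at most one entry | $-\frac12$ | $0$ |
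| $\{a,b\}$ with $z_az_b<0$ (a *split* row) | $-\frac34$ | $\lambda-\frac14$ |
| $\{a,b\}$ with $z_az_b>0$ | $-\frac12$ | $\lambda$ |
| any other two entries | $-\frac9{16}$ | $\lambda-\frac1{16}$ |
| three or more entries | $-\frac34$ | $2\lambda-\frac14$ |

The third line uses $\psi_i(z)=-(z_a-z_b)+\frac12(z_a-z_b)^2+\frac23z_az_b$. In the fourth, the support contains at most one of $a,b$, and the inverse of each $2\times2$ principal submatrix of $\Lambda$ has diagonal entries $\frac98$.

So every row of $Z$ falls into one of three classes:

- Rows with at most one nonzero entry have $\epsilon_i\ge0$.
- Split rows have $\epsilon_i\ge-\frac1{4(3k+1)}$.
- All other rows have $\epsilon_i\ge\frac18$.

Let $Z$ be a $k$-move. If it has no split row, then $\Phi(Z)\ge\Phi(X)$. If it has a split row on $\{a,b\}$, orthogonality of columns $a$ and $b$ forces another row with $z_az_b>0$. That row is in the third class. There are at most $k$ split rows, so
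$$\Phi(Z)-\Phi(X)\ge\frac18-\frac k{4(3k+1)}>0 .$$

Finally, take the point $X/\sqrt\sigma$ and $f=-\sqrt\sigma\langle G,\cdot\rangle$. Then $\|\nabla f\|_*\le2\sqrt\sigma\|G\|_F\le2\sqrt2\,n=\mathcal O(\lambda n)$.

**Part (b).** Set $\lambda=\sqrt{3k}$ and $\sigma=p=\lfloor(n-r)/3\rfloor$, so that $p\ge n/4\ge100k$. For each $(a,b)\in\{(1,2),(2,3),(3,1)\}$, take $p$ rows with
$$g_i=(1+\lambda)(e_a-e_b),\qquad x_i=e_a,\qquad y_i=(e_a-e_b)/\sqrt3 .$$
The other rows are idle. One of them has $y_i=\sqrt{p/3}\,\mathbf 1$, and the rest have $y_i=0$. Then $X^\top X=Y^\top Y=pI$, and
$$\Phi(X)-\Phi(Y)=(2\sqrt3-3)p-3\sqrt{kp}\ge0.164\,p .$$
The function $\Phi$ is positively homogeneous. After dividing $X$ and $Y$ by $\sqrt p$, the gap is at least $0.082\sqrt n\ge\frac\lambda{22}\sqrt{n/k}$.

Now let $Z$ be a $k$-move on a block $\mathtt B$ containing $k'\le k$ non-idle rows. The matrix $Z_{\mathtt B}^\top Z_{\mathtt B}=X_{\mathtt B}^\top X_{\mathtt B}$ is diagonal with trace $k'$. In particular, $\|z_i\|_1\le\sqrt{3k}=\lambda$ for $i\in\mathtt B$.

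For a non-idle row of type $(a,b)$, put $u_i=\max(Z_{ia},0)$ and $v_i=\max(-Z_{ib},0)$. For an idle row, put $u_i=v_i=0$. Let $c_i=\|z_i\|_1-u_i-v_i\ge0$. Then
$$-g_i^\top z_i+\lambda\|z_i\|_1\ge-(u_i+v_i)+\lambda c_i,\qquad\sum_{l<l'}Z_{il}Z_{il'}\le-u_iv_i+c_i\|z_i\|_1 .$$
The left side of the second inequality sums to zero over $\mathtt B$. Hence $\sum_{\mathtt B}u_iv_i\le\lambda\sum_{\mathtt B}c_i$.

On the non-idle rows, use $u+v\le\frac12+\frac12(u^2+v^2)+uv$. This gives $\sum_{\mathtt B}(u_i+v_i)\le k'+\lambda\sum_{\mathtt B}c_i$. The block therefore contributes at least $-k'$ to $\Phi(Z)$, and it contributes exactly $-k'$ to $\Phi(X)$.

**Part (c).** Let $a=\sqrt{(k-1)/(n-1)}$ and $f(Z)=-aZ_{11}-Z_{12}$. A nonnegative feasible matrix has at most one nonzero entry per row, so $F^\star=-1$.

Let $x_1=e_1$, and $x_i=e_2/\sqrt{n-1}$ for $i>1$. Then $F(X)=-a$. A $k$-move that changes row 1 leaves at least $n-k$ other rows unchanged, so $Z_{12}\le a$. If $Z\ge0$, only one of $Z_{11},Z_{12}$ can be nonzero. Hence $F(Z)\ge-a$. ∎

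## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

We use the pivot rows to construct a positive definite multiplier $\Lambda$. We then show that each row nearly minimizes its own Lagrangian globally. The matrix $P=\nabla f(X)-L_0X$ is fixed throughout.

**Step 1: the multiplier.** Let $R=VX_{\mathtt R}$, where the orthogonal matrix $V$ minimizes $\langle P_{\mathtt R},VX_{\mathtt R}\rangle$. By the singular value decomposition, $K\triangleq-P_{\mathtt R}R^\top$ is symmetric positive semidefinite.

Let $\hat X$ be $X$ with its pivot block replaced by $R$. This point is admissible in every subproblem, and $m_i(\hat X)\le m_i(X)$. Therefore
$$\langle P,X-\hat X\rangle\le\beta,\qquad m_i(\hat X)\le m_i(Z)+\Delta_i\quad\text{for all admissible }Z.\tag{5}$$
Define
$$\Omega=\tfrac12K+\eta I,\qquad\Lambda=R^{-1}\Omega R^{-\top},\qquad|z|_\Lambda^2=z^\top\Lambda z,\qquad\ell_i(z)=p_i^\top z+h(z)+|z|_\Lambda^2 .$$

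**Step 2: the cost of moving one row.** Fix $i>r$ and write $x=x_i$. We claim that if $\kappa\triangleq|z-x|_\Lambda|z+x|_\Lambda\le\eta/2$, then
$$\ell_i(x)-\ell_i(z)\le\Delta_i+\tfrac{L_i}2|z-x|^2+\kappa^2/\eta.\tag{6}$$

Put $W=zz^\top-xx^\top$ and $\tilde W=R^{-\top}WR^{-1}$. The matrix $W$ is the symmetric part of $(z-x)(z+x)^\top$, and $\Omega\succeq\eta I$. Hence
$$\eta^2\|\tilde W\|_F^2\le\eta\operatorname{tr}(\Omega\tilde W^2)\le\operatorname{tr}(\Omega\tilde W\Omega\tilde W)=\|\Lambda^{1/2}W\Lambda^{1/2}\|_F^2\le\kappa^2 .$$
In particular, $\|\tilde W\|_{\rm sp}\le\frac12$.

Replace row $i$ by $z$ and $R$ by $(I-\tilde W)^{1/2}R$. The new pivot block has Gram matrix $R^\top R-W$, so the new point is admissible. The pivot terms of $m_i$ change by
$$\langle K,I-(I-\tilde W)^{1/2}\rangle-\eta\log\det(I-\tilde W)\le\langle\Omega,\tilde W+\tilde W^2\rangle\le\langle\Lambda,W\rangle+\kappa^2/\eta .$$
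Here we used $1-\sqrt{1-u}\le\frac12(u+u^2)$ and $-\log(1-u)\le u+u^2$ for $|u|\le\frac12$. Since $\langle\Lambda,W\rangle=|z|_\Lambda^2-|x|_\Lambda^2$, inequality (5) gives (6).

**Step 3: from short moves to all moves.** Let $|y|\le1$, and put
$$g=\ell_i(x)-\ell_i(y),\qquad b=|y-x|_\Lambda^2,$$
$$\sigma=\frac{4(|x|_\Lambda^2+|y|_\Lambda^2)}\eta,\qquad\omega=\sqrt{\frac{L_i}{2\beta}}\,|y-x|,\qquad\chi=\sigma+\omega .$$
We claim that
$$g\le\Delta_i+13\beta\chi.\tag{7}$$

Take $z=x+w(y-x)$ with $0<w\le1$ and $w\sigma\le\frac12$. Then $|z+x|_\Lambda^2\le\sigma\eta$ and $b\le\sigma\eta/2$. So $\kappa^2\le w^2b\sigma\eta\le\eta^2/8$, and (6) applies.

Either $h$ is convex or $h(z)\le\bar h\le\beta$. In both cases,
$$\ell_i(z)\le(1-w)\ell_i(x)+w\ell_i(y)-w(1-w)b+\beta\,\mathbb 1_{w<1}.$$
Combining this with (6) gives
$$g\le\frac{\Delta_i+\beta\,\mathbb 1_{w<1}}w+w\beta\omega^2-(1-w-w\sigma)\,b.\tag{8}$$

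Choose $w=1/(2+2\chi)$. Since $\Delta_i\le\beta$, we get
$$g\le4\beta+\tfrac92\beta\chi-\tfrac12b .$$
If $\chi\ge\frac12$, this proves (7). If $\chi<\frac12$ and $g>0$, it shows that $b\le13\beta$. Then (8) with $w=1$ gives $g\le\Delta_i+\beta\omega^2+\sigma b\le\Delta_i+13\beta\chi$. The case $g\le0$ is trivial.

**Step 4: the pivot rows.** Any $r\times r$ matrix can be written as $JR$, and
$$\langle P_{\mathtt R},JR\rangle+\langle\Lambda,R^\top J^\top JR\rangle=\tfrac12\langle K,(J-I)^\top(J-I)\rangle-\tfrac12\operatorname{tr}K+\eta\|J\|_F^2 .$$
The value at $J=I$ exceeds the minimum over $J$ by at most $\eta r$.

**Step 5: summation.** Let $Y\in\mathrm{St}(n,r)\cup\{0\}$, and apply (7) with $y=y_i$ for each $i>r$. By the Cauchy–Schwarz inequality,
$$13\beta\sum_{i>r}\omega_i\le13\sqrt{\beta\Gamma/2}\cdot2\sqrt r\le19\sqrt{r\beta\Gamma}.$$
Put $\zeta=52\beta/\eta\le\frac12$ and $e=\eta r+\beta+19\sqrt{r\beta\Gamma}$. Summing (7) and adding Step 4 gives
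$$\langle P,\hat X-Y\rangle+\sum_{i>r}\big(h(x_i)-h(y_i)\big)+\langle\Lambda,I-Y^\top Y\rangle\le e+\zeta\langle\Lambda,I+Y^\top Y\rangle.\tag{9}$$

First take $Y=0$. Since $-\langle P,\hat X\rangle\le\|P\|_*\le\Gamma$, we obtain $\operatorname{tr}\Lambda\le2(\Gamma+e)$.

Now take $Y\in\mathrm{St}(n,r)$. The last term on the left of (9) vanishes, and the right side is at most $e+4\zeta\Gamma+4\zeta e$. The choice of $\eta$ gives $4\zeta\le14\sqrt{r\beta/\Gamma}$, and hence
$$e\le34\sqrt{r\beta\Gamma}+105r\beta,\qquad4\zeta\Gamma\le14\sqrt{r\beta\Gamma},\qquad4\zeta e\le(208+2+266)\,r\beta .$$
Add $\langle P,X-\hat X\rangle\le\beta$ and $h(X_{\mathtt R})-h(Y_{\mathtt R})\le r\bar h$. The result is
$$\langle P,X-Y\rangle+h(X)-h(Y)\le r\bar h+48\sqrt{r\beta\Gamma}+582\,r\beta\le\mathcal E .$$
By (2), this implies (3). ∎

### C.2 Proofs of Theorem 4.2 and Corollary 4.3

**Theorem 4.2.** By (Asm-iii) and (2), a step on row $i$ lowers $F_\eta$ by at least $\Delta_i(X^t)$. In particular, the pivot block stays nonsingular.

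The barrier is nonnegative because $X_{\mathtt R}^\top X_{\mathtt R}\preceq I$. Hence $F_\eta\ge f_{\min}$, while $F_\eta(X^0)=f(X^0)$. Taking expectations and telescoping,
$$\frac1T\sum_{t<T}\mathbb E\,\Delta(X^t)\le\frac{(n-r)(f(X^0)-f_{\min})}T\le\xi\beta .$$
By Markov's inequality, the output has $\Delta\le\beta$ with probability at least $1-\xi$. Lemma 4.1 then gives (3). For convex $f$, take $Y=X^\star$ and use $\|Y-X\|_F^2\le4r$. ∎

**Corollary 4.3.** Let $a_i$ be the columns of $A$. The first $r$ have total squared norm at most $r/n$. If $D=Z-X$ is supported on $\mathtt R\cup\{i\}$, then
$$\tfrac12\|AD\|_F^2\le\tfrac rn\|D_{\mathtt R}\|_F^2+|a_i|^2|z_i-x_i|^2 .$$
So (Asm-iii) holds with $L_0=2r/n$ and $L_i=2|a_i|^2$, and $\sum_{i>r}L_i\le2$. Moreover,
$$\|\nabla f(X)-L_0X\|_*\le\|A\|_F\|AX-B\|_F+rL_0\le4,$$
and $f(X^0)-f_{\min}\le2$. Apply Theorem 4.2 with $\Gamma=4$ and $\beta=\bar h=\lambda r$. ∎
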